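# Forward Algorithms Are Complete for Tractable Statistics of Commutative Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we prove that semiring dynamic programming accounts for every tractable expectation of a bounded integer statistic of additive scores, up to quasi-polynomial factors. Let $f$ be an arbitrary integer-valued function of $n$ counts whose values have polylogarithmically many bits, for example any constraint on the bag of words of a sentence. Suppose that some algorithm computes the expectation of $f$ exactly, in quasi-polynomial time, for sums of independent random vectors. Assuming that satisfiability requires circuits of size $2^{m^{\delta}}$ for some $\delta>0$, we show that the Hankel matrix of $f$ has quasi-polynomial rank. Hence $f$ is computed by a forward algorithm over a commutative semialgebra of quasi-polynomial dimension, which can be constructed mechanically from values of $f$. It follows that tractability for independent variables implies tractability on trellises, derivation forests, and all other computation graphs of polynomial degree, and that tractable statistics are closed under products.

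**Keywords:** forward algorithm, semiring, Hankel rank, tractable inference, complexity dichotomy

## 1. Introduction

In this paper, we determine which statistics of an accumulated score have tractable expectations. A model generates a structure such as a label sequence or a parse tree, and each part of the structure contributes a score in a commutative monoid. A statistic is a function of the total score. Under a hardness assumption on satisfiability, we prove that if any algorithm averages a statistic with small integer values in quasi-polynomial time, then a forward algorithm does.

The usual way to average a statistic is to find a semiring for it (Goodman, 1999; Aji and McEliece, 2000). Expectation semirings and their second-order versions are familiar examples (Eisner, 2002; Li and Eisner, 2009). Azuma, Shimbo, and Matsumoto (2017) put these constructions into a common form. A monoid homomorphism sends scores into a semialgebra, a forward pass is run there, and a linear mapping extracts the answer. They combine such algorithms by tensor products and stress the value of a large collection of building blocks. When no suitable semiring can be found, however, their framework does not tell us whether a different kind of algorithm might succeed.

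Known hardness results concern particular statistics or particular representations. The expectation of a logistic regression model is #P-hard under the uniform distribution (Van den Broeck et al., 2021). Tractable and hard operations have also been catalogued for classes of probabilistic circuits (Khosravi et al., 2019; Vergari et al., 2021). General converses are known on the side of the model, where bounded treewidth is, under suitable assumptions, the only structural reason for tractability (Dalmau and Jonsson, 2004; Grohe, 2007; Chandrasekaran et al., 2008). We give such a converse on the side of the statistic.

The parameter that takes the place of treewidth is the rank of the Hankel matrix $(f(x+y))_{x,y}$. Its sufficiency is known. It underlies the realization theory of weighted automata (Carlyle and Paz, 1971; Fliess, 1974), and its commutative form is used by Brand and Pratt (2021) and by Bhargava and Tengse (2024). The difficulty is necessity. Curticapean et al. (2018) turn rank into hardness for counting Hamiltonian cycles by inverting a submatrix of constant size. For an arbitrary statistic, a submatrix that certifies large rank may be as large as the rank itself, so a reduction cannot afford to write it down.

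Our approach is to study the smallest semialgebra that represents the statistic. Two reductions show that, for a tractable statistic, this semialgebra cannot have many independent nilpotent elements or zero divisors. A third reduction shows that a tractable statistic has few frequencies. Because its values are integers, having few frequencies forces a nilpotent element in every block of coordinates. These conclusions are compatible only if the rank is small.

Our contribution has three parts. First, we bound the Hankel rank of every tractable statistic, with no assumption on its form (Theorem 2). Second, we deduce that tractability for independent variables, existence of a small semialgebra, and tractability on all computation graphs are equivalent (Theorem 3). Third, we obtain closure of tractable statistics under products, and a forward-backward algorithm for each of them (Corollaries 1 and 2).

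Section 2 defines the problem and constructs forward algorithms from Hankel matrices. Section 3 proves the converse: Section 3.1 states the hardness assumption, Section 3.2 treats nilpotent elements and zero divisors, Section 3.3 treats frequencies, and Section 3.4 derives the main theorems. Section 4 concludes. The longer proofs are in the appendices.

## 2. Forward Algorithms for General Statistics

### 2.1 Statistics and Scored Computation Graphs

Let $\mathbb N_0$ be the set of non-negative integers. Logarithms have base 2. For $x\in\mathbb N_0^n$ we write $|x|=\sum_i x_i$ and $z^x=\prod_i z_i^{x_i}$, and for $J\subseteq\{1,\dots,n\}$ we write $z_J=\prod_{i\in J}z_i$. A quantity is *quasi-polynomial* in $s$ if it is at most $2^{(\log(s+2))^{O(1)}}$. For a function $g$ on $\mathbb N_0^n$ and a polynomial $P=\sum_xP_xz^x$, put
$$\langle g,P\rangle=\sum_x P_x\,g(x).$$

**Definition 1 (Statistic).** A *statistic* is a sequence $f=(f_n)_{n\ge1}$ of functions $f_n\colon\mathbb N_0^n\to\mathbb Z$. Let $B_n(T)$ be the maximum of $1$ and the values $|f_n(x)|$ with $|x|\le T$. The statistic is *moderate* if $B_n(T)$ is quasi-polynomial in $n+T$.

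Every $\{0,1\}$-valued statistic is moderate. Every commutative monoid with $n$ generators is a quotient of $\mathbb N_0^n$. Definition 1 therefore also covers scores combined by signed addition, modular addition, set union, or maximum.

**Definition 2 (Scored Computation Graph).** A *scored computation graph* $\mathcal G$ is a finite dag whose non-source nodes are labeled "$+$" or "$\cdot$", and whose sources $s$ carry a weight $\mu(s)\in\mathbb Q$ and a score $\phi(s)\in\mathbb N_0^n$. Evaluate it in $\mathbb Q[z_1,\dots,z_n]$ with the value $\mu(s)z^{\phi(s)}$ at each source $s$. The sum of the values at the sinks is the *score polynomial* $P_{\mathcal G}$.

A source has degree $\max(1,|\phi(s)|)$. Degrees combine by maximum at "$+$" nodes and by sum at "$\cdot$" nodes. The *degree* of $\mathcal G$ is the largest degree of a node.

The quantity to be computed is $\langle f_n,P_{\mathcal G}\rangle$. If $\mathcal G$ describes a probabilistic model, this is the expected value of the statistic. Azuma et al. (2017) show how trellises, derivation forests, acyclic factor graphs, and decision diagrams give computation graphs. Our hardness results need only the following special case.

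**Definition 3 (Product Form and Independent Model).** A polynomial is written as a list of terms, with coefficients in binary and exponents in unary. A *product form* is a list of such polynomials over $\mathbb Q(\mathrm i)$, and it represents their product. The *size* of either object is the length of its description. An *independent model* is a product form in which each factor has non-negative rational coefficients that sum to $1$.

An independent model $P$ describes independent random vectors $X_1,\dots,X_r$, and $\langle f_n,P\rangle=\mathbb E f_n(X_1+\dots+X_r)$.

**Definition 4 (Tractable Statistic).** A statistic is *tractable* if, for all $n$ and $s$, some Boolean circuit of size quasi-polynomial in $n+s$ computes $\langle f_n,P\rangle$ exactly for every independent model $P$ of size at most $s$.

The circuits may depend on $f$ in any way. The definition thus includes bounded-error randomized algorithms and unlimited preprocessing of $f$.

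### 2.2 The Hankel Semialgebra

The goal of this subsection is to construct a forward algorithm for any statistic. The construction is the standard one mentioned in Section 1. The bound on supports in Lemma 1 is an argument from polynomial identity testing (Forbes and Shpilka, 2013).

**Definition 5 (Hankel Semialgebra).** Fix $n,T\ge1$. Let $F(x)=f_n(x)$ for $|x|\le T$ and $F(x)=0$ otherwise. The *Hankel rank* $\rho_n(T)$ is the rank of the matrix $(F(x+y))_{x,y\in\mathbb N_0^n}$. Define the ideal
$$I=\{P\in\mathbb Q[z]\mid \langle F,Pz^y\rangle=0\text{ for every }y\in\mathbb N_0^n\}.$$
The *Hankel semialgebra* is $\mathcal A=\mathbb Q[z]/I$. A set $J$ of variables is *free* if $I$ contains no non-zero multilinear polynomial in these variables.

**Lemma 1.** The dimension of $\mathcal A$ is $\rho_n(T)$. The mapping $h(x)=z^x+I$ is a monoid homomorphism into the multiplicative monoid of $\mathcal A$, and the linear mapping $\lambda(P+I)=\langle F,P\rangle$ satisfies $\lambda(h(x))=F(x)$. If no set of $r$ variables is free, then $\mathcal A$ is spanned by $h(X_r)$, where
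$$X_r=\{x\mid |x|\le T,\ x\text{ has fewer than }r\text{ non-zero coordinates}\}.$$
In that case $\rho_n(T)\le(nT+1)^r$.

**Proof.** The ideal $I$ is the left kernel of the Hankel matrix, which gives the statements about the dimension, $h$, and $\lambda$.

Order the monomials by degree and then lexicographically. Call a monomial standard if it is not congruent modulo $I$ to a combination of smaller monomials. The standard monomials form a basis of $\mathcal A$ and have degree at most $T$. Every divisor of a standard monomial is standard, because the order respects multiplication. The variables of a standard monomial therefore form a free set, and the remaining statements follow. ∎

**Algorithm 1 (Forward Algorithm for a General Statistic).**

*Require:* integers $n,T,r\ge1$ with $2^r>\rho_n(T)$, access to values of $f_n$, and a scored computation graph $\mathcal G$ of degree at most $T$.

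1. Choose $\Gamma\subseteq X_r$ indexing a maximal independent set of rows of $(F(x+y))_{x,y\in X_r}$. If $\Gamma$ is empty, return $0$.
2. Let $H=(F(u+v))_{u,v\in\Gamma}$. Represent $h(x)$ by the vector $H^{-1}(F(x+u))_{u\in\Gamma}$.
3. Compute $h$ at $0$, at the unit vectors, and at $u+v$ for all $u,v\in\Gamma$. The last of these are the structure constants of $\mathcal A$.
4. Run the forward pass over $\mathcal A$ with source values $\mu(s)h(\phi(s))$, obtaining $h(\phi(s))$ by multiplication.
5. Apply $\lambda$ to the sum of the values at the sinks, using $\lambda(h(u))=F(u)$.

**Theorem 1.** Algorithm 1 returns $\langle f_n,P_{\mathcal G}\rangle$ in time polynomial in $(nT+1)^r$, $\log B_n(T)$, and the description length of $\mathcal G$. The values of $f_n$ that it reads do not depend on $\mathcal G$.

**Example 1 (Distinct Words).** Let $x$ count the words of a sentence. The number of distinct words is $\sum_i(1-0^{x_i})$, where $0^0=1$. Its Hankel rank is at most $(n+1)(T+1)$.

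Now consider the indicator that at least $r\le n$ distinct words occur, and take $T=r$. The rows and columns indexed by subsets of $r$ fixed words form a permutation matrix. The rank is therefore at least $2^r$.

## 3. Completeness of Forward Algorithms

### 3.1 Hardness Assumption and Evaluation Circuits

The goal of this section is to show that a moderate statistic of large Hankel rank is not tractable. Some assumption is unavoidable: if #P had polynomial-size circuits, every statistic computable in polynomial time would be tractable.

**Hypothesis 1.** There is $\delta>0$ such that, for all sufficiently large $m$, no Boolean circuit of size $2^{m^\delta}$ decides the satisfiability of all CNF formulas of length at most $m$.

This is a non-uniform relative of the Satisfiability Hypothesis of Stearns and Hunt (1990), with an arbitrarily small exponent. We do not use the Exponential Time Hypothesis, for which refutations were reported in 2026 (OpenAI, 2026; Anthropic, 2026). Those algorithms do not save a fixed power in the exponent (see Molter, 2026), so they do not affect Hypothesis 1.

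Call a CNF formula *sparse* if each clause contains one to three literals on distinct variables and each variable occurs at most three times. Satisfiability reduces to sparse formulas in polynomial time (Tovey, 1984). After decreasing $\delta$, Hypothesis 1 therefore holds for sparse formulas on $m$ variables.

Until the end of the proof of Theorem 2, we assume Hypothesis 1 and fix a tractable statistic $f$. We also fix $n$ and $T$, and use $F$ and $I$ from Definition 5. Put
$$B=B_n(T),\qquad L=\max\{\lceil\log(4nTB)\rceil,\,L_0\}.$$
Here $L_0$ is a sufficiently large integer. Both $L_0$ and all constants in $O(\cdot)$ depend only on $f$ and $\delta$.

**Definition 6 (Evaluation Circuit).** An *evaluation circuit* is a Boolean circuit with additional gates that map a product form $P$ to $\langle F,P\rangle$. Its size is its number of wires. It may use random bits. It *decides* a class of formulas if it always rejects the unsatisfiable ones and accepts each satisfiable one with probability at least $1/3$.

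**Lemma 2.** There is an integer $c\ge2$, depending only on $f$ and $\delta$, with the following property. For every integer $\ell\ge L$, no evaluation circuit of size at most $2^{\ell^2}$ decides the sparse formulas on $\ell^c$ variables.

We fix this $c$. Each reduction below has size $2^{O(\ell)}$ for the relevant $\ell$, which is at most $2^{\ell^2}$ by the choice of $L_0$.

Three kinds of statistic explain the plan of the proof. The indicator that all words are distinct satisfies $z_i^2\in I$, so its semialgebra has many nilpotent elements. An arbitrary function of the set of words present satisfies $z_i(1-z_i)=0$ before truncation, so it has many zero divisors. A random Boolean function of the counts has no evident relations at all. Section 3.2 treats the first two phenomena. Section 3.3 shows that tractability itself forces relations to exist.

### 3.2 Nilpotent Elements and Zero Divisors

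The first lemma will be used twice. It shows that a product form outside $I$ is detected by a monomial in few variables. It also shows that a long product of nilpotent elements vanishes.

**Lemma 3 (Farthest Point).** Let $\ell\ge L$ be an integer. Let $G$ be a product form and let $u_1,\dots,u_r$ be polynomials without constant term. Suppose that all have rational coefficients and that their total size is at most $2^\ell$. Let
$$S=\{x\in\mathbb N_0^r\mid\langle F,G\,u_1^{x_1}\cdots u_r^{x_r}\rangle\ne0\}.$$
Then $S$ is finite, and every point of $S$ of maximum Euclidean norm has fewer than $2\ell^c$ non-zero coordinates.

The second lemma says that many pairs of zero divisors cannot behave like independent Boolean variables.

**Lemma 4 (Zero Divisors).** Let $\ell\ge L$ be an integer and $R=2\ell^c$. For $j=1,\dots,R$, let $U_j,V_j\in\mathbb Q[z]$ have size at most $2^\ell$ and satisfy $U_jV_j\in I$. Then $W_1\cdots W_R\in I$ for some choice of $W_j\in\{U_j,V_j\}$.

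### 3.3 Active Frequencies and Integer Polynomials

The goal of this subsection is to find a nilpotent element in every sufficiently large block of variables. We use the following parameters:
$$m=L^c,\qquad \sigma=m^2,\qquad k=2(2\sigma)^c,\qquad k'=k+\sigma,$$
$$\eta=2^{-34},\qquad \eta'=\frac{\eta}{4\sigma},\qquad d=\frac{24m}{\eta'},$$
$$p=3\sigma^2,\qquad q=\frac{(\sigma+2)p}{\eta'^2},\qquad \tau=2^{-(\sigma+1)p}.$$
Let $N$ be the least positive integer for which $\varepsilon_N=e^{-N/(72m^2)}$ satisfies
$$\varepsilon_N\,\bigl(4k'n(T+1)\bigr)^{k'}\le\tau2^{-p},\tag{1}$$
and put $D=p+q+Nd$. Then $\sigma$, $k$, and $D$ are all $L^{O(1)}$.

Fix a set $J$ of $\sigma$ variables. We regard a Laurent polynomial $Q$ in these variables as a function on the torus $\mathbb T^J=(\mathbb R/\mathbb Z)^J$ by putting $z_i=e^{2\pi\mathrm i t_i}$. Distance on the torus is the maximum of the coordinate distances.

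Let $\|Q\|_\infty$ be the maximum modulus of $Q$, and let $\|Q\|_1$ be the sum of the moduli of its coefficients. Each coefficient has modulus at most $\|Q\|_\infty$, and $B(2D+1)^\sigma\le2^{\sigma^2}$ because $L$ is large. Hence
$$B\,\|Q\|_1\le2^{\sigma^2}\|Q\|_\infty\quad\text{if all exponents of $Q$ lie in }[-D,D].\tag{2}$$

For $\omega\in\mathbb T^J$ define
$$K_\omega(t)=\prod_{i\in J}\cos^{2q}\pi(t_i-\omega_i).$$
This Laurent polynomial has exponents in $[-q,q]$, values in $[0,1]$, and $\|K_\omega\|_1=1$. Since $\cos s\le e^{-s^2/2}$ for $|s|\le\pi/2$,
$$K_\omega(t)\le2^{-q\eta'^2}=\tau2^{-p}\quad\text{if $t$ is at distance at least $\eta'/2$ from }\omega.\tag{3}$$

**Definition 7 (Active Frequency).** Let $Y$ be the set of $y\in\mathbb N_0^n$ with at most $k$ non-zero coordinates outside $J$. For $y\in Y$ and $Q$ as in (2), put
$$\Lambda_y(Q)=\langle F,z^yz_J^DQ\rangle .$$
A frequency $\omega\in\mathbb T^J$ is *active* if $|\Lambda_y(K_\omega)|\ge\tau$ for some $y\in Y$.

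The restriction to $Y$ lets a reduction examine all $y$ at once while losing only $L^{O(1)}$ bits of accuracy. This keeps $D$ small. Lemma 3 will show that the vectors in $Y$ suffice.

**Lemma 5 (Few Active Frequencies).** There is a set $\Omega\subseteq\mathbb T^J$ of at most $2^{\sigma/4}$ points such that every active frequency is within distance $\eta$ of $\Omega$.

The next lemma involves no complexity assumption.

**Lemma 6 (Small Integer Polynomial).** Let $\Omega\subseteq\mathbb T^J$ have at most $2^{\sigma/4}$ points. Then there is a non-zero multilinear polynomial $C$ in the variables of $J$, with coefficients in $\{-1,0,1\}$, such that $|C|\le1/2$ within distance $2\eta$ of $\Omega$.

A high power of $C$ is tiny near the active frequencies, and the other frequencies contribute little. Its pairing with $F$ is then an integer of modulus below one. This use of integrality is adapted from classical work on integer polynomials and power series (Carlson, 1921; Fekete, 1923).

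**Lemma 7 (Nilpotent Element in Every Block).** For every set $J$ of $\sigma$ variables there is a non-zero multilinear polynomial $C_J$ in these variables, with coefficients in $\{-1,0,1\}$, such that $(z_JC_J)^D\in I$.

### 3.4 The Completeness Theorem

We now combine the lemmas.

**Theorem 2 (Rank of Tractable Statistics).** Assume Hypothesis 1. For every tractable statistic $f$ there is a constant $a$ such that, for all $n,T\ge1$,
$$\rho_n(T)\le2^{(\log(4nTB_n(T)))^a}.$$

**Proof.** Put $r=kD^2$, $\ell=2\sigma r$, and $R=2\ell^c$. We claim that no set of $\sigma rR$ variables is free. Since $\sigma rR=L^{O(1)}$, the theorem then follows from Lemma 1.

Suppose that such a free set exists. Divide it into $R$ groups, and divide each group into $r$ blocks of $\sigma$ variables. Consider one group, with blocks $J_1,\dots,J_r$. Put $u_i=z_{J_i}C_{J_i}$, so that $u_i^D\in I$ by Lemma 7.

We first show that $u_1\cdots u_r\in I$. Otherwise $\langle F,Gu_1\cdots u_r\rangle\ne0$ for some monomial $G$ of degree at most $T$. Each $u_i$ has at most $2^\sigma$ terms, so the total size of $G,u_1,\dots,u_r$ is at most $2^{2\sigma}$.

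Apply Lemma 3 with $2\sigma$ in place of $\ell$. The set $S$ contains $(1,\dots,1)$, and every coordinate of every point of $S$ is less than $D$. A point of maximum norm has squared norm at least $r$, so it has at least $r/D^2=k$ non-zero coordinates. This contradicts Lemma 3.

Thus each group $j$ gives polynomials
$$U_j=C_{J_1}\cdots C_{J_r},\qquad V_j=z_{J_1}\cdots z_{J_r},\qquad U_jV_j\in I .$$
Both are non-zero and multilinear in the variables of their group, and both have size at most $2^\ell$. The groups are disjoint, so every product $W_1\cdots W_R$ with $W_j\in\{U_j,V_j\}$ is a non-zero multilinear polynomial in the free set. No such product lies in $I$. This contradicts Lemma 4. ∎

**Theorem 3 (Completeness of Forward Algorithms).** Assume Hypothesis 1, and let $f$ be a moderate statistic. The following are equivalent.

- **(a)** $f$ is tractable.
- **(b)** $\rho_n(T)$ is quasi-polynomial in $n+T$.
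- **(c)** For all $n$ and $T$ there are a commutative unital associative $\mathbb Q$-semialgebra $A$ of dimension quasi-polynomial in $n+T$, a monoid homomorphism $h\colon\mathbb N_0^n\to(A,\cdot)$, and a linear mapping $\lambda\colon A\to\mathbb Q$ such that $\lambda(h(x))=f_n(x)$ for $|x|\le T$.
- **(d)** With a suitable $r=(\log(n+T+2))^{O(1)}$, Algorithm 1 computes $\langle f_n,P_{\mathcal G}\rangle$ for every scored computation graph of degree at most $T$. Its running time is a quasi-polynomial in $n+T$ times a polynomial in the description length of $\mathcal G$.

**Proof.** Theorem 2 shows that (a) implies (b). Lemma 1 shows that (b) implies (c).

Assume (c). The rows of the Hankel matrix with $|x|=j$ have entries $\lambda(h(x)h(y))$ for $|y|\le T-j$ and zero elsewhere. They span a space of dimension at most $\dim A$. Hence $\rho_n(T)\le(T+1)\dim A$, which gives (b).

Theorem 1 shows that (b) implies (d). Finally, an independent model of size $s$ is a scored computation graph of degree at most $s$. The values of $f_n$ read by Algorithm 1 do not depend on the graph, so they can be built into a circuit. Thus (d) implies (a). ∎

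**Corollary 1 (Closure under Products).** Assume Hypothesis 1. If $f$ and $g$ are moderate and tractable, then so are $f+g$ and $fg$.

**Proof.** Take the semialgebras given by (c). Their direct product represents $f+g$. Their tensor product represents $fg$, as in Azuma et al. (2017, Theorem 2). ∎

In particular, two tractable constraints can always be imposed together, even if their algorithms have nothing in common.

**Corollary 2 (Forward-backward Algorithms).** Assume Hypothesis 1, and let $f$ be moderate and tractable. The derivatives of $\langle f_n,P_{\mathcal G}\rangle$ with respect to all source weights can be computed by one forward and one backward pass over $\mathcal A$, within a time bound of the form in (d).

**Proof.** Let $\beta(s)\in\mathcal A$ be the backward variable at a source $s$. It is the derivative of the sum at the sinks with respect to the value at $s$ (Azuma et al., 2017, Theorem 3). The required derivative is therefore $\lambda(\beta(s)h(\phi(s)))$. The bounds on bit lengths in Appendix A apply to these derivatives as well. ∎

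**Example 2 (Commutativity Is Needed).** Let scores be words over two letters, combined by concatenation, and let the statistic be the indicator of palindromes. Its Hankel matrix at even length $T$ contains a permutation matrix of order $2^{T/2}$. Yet palindromes have an unambiguous grammar, so the inside algorithm computes their probability in polynomial time for any concatenation of independent random words. Theorem 3 therefore does not extend to non-commutative monoids.

## 4. Conclusion

In this paper, we have shown that the form of forward algorithm described by Azuma et al. (2017) is complete for moderate statistics of commutative scores. Under Hypothesis 1, each such statistic falls into one of two cases. Either Algorithm 1 handles it in quasi-polynomial time on every computation graph of polynomial degree, or no algorithm handles it in quasi-polynomial time even for independent variables. The Hankel rank decides which case holds.

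The result has three limits. It concerns exact evaluation, and sampling can give coarse additive estimates regardless of rank. The exponent in Theorem 2 is large, so the theorem does not characterize polynomial time. Finally, Lemma 7 uses integer values, and the bound deteriorates with their bit length. We do not know whether the equivalence holds for statistics whose values have polynomially many bits.

## Appendix A. Proof of Theorem 1

A free set of $r$ variables would give $2^r$ independent elements of $\mathcal A$. There is no such set, so $h(X_r)$ spans $\mathcal A$ by Lemma 1.

By the definition of $I$, the bilinear form $(a,b)\mapsto\lambda(ab)$ on $\mathcal A$ is non-degenerate. A combination of rows in Step 1 therefore vanishes exactly when the same combination of the elements $h(x)$ vanishes. Hence $h(\Gamma)$ is a basis of $\mathcal A$, and its Gram matrix $H$ is invertible. Step 2 gives the coordinates of $h(x)$ in this basis.

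The quotient mapping $\mathbb Q[z]\to\mathcal A$ preserves sums and products. The algorithm thus returns $\langle F,P_{\mathcal G}\rangle$. This equals $\langle f_n,P_{\mathcal G}\rangle$ because $\deg P_{\mathcal G}\le T$.

It remains to bound bit lengths. Let $\Delta$ be a common denominator of the weights, let $W\ge1$ bound their moduli, and let $e$ be the number of arcs. By induction on the graph, the polynomial $P$ at any node has coefficients in $\Delta^{-T}\mathbb Z$ whose moduli sum to at most $(2^eW)^T$. Its coordinate vector is $H^{-1}(\langle F,Pz^u\rangle)_{u\in\Gamma}$. By Cramer's rule, this vector has bit length polynomial in $|\Gamma|$, $T$, $\log B_n(T)$, and the description length of $\mathcal G$. ∎

## Appendix B. Proof of Lemma 2

We first reduce an evaluation gate, in polynomial time, to evaluations of $f_n$ on independent models.

A product form with positive coefficients becomes an independent model when each factor is divided by the sum of its coefficients.

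For a general product form with $r$ factors, replace each listed coefficient $a+\mathrm ib$ by $a+sb+t$. The pairing with $f_n$ becomes a polynomial of degree at most $r$ in $(s,t)$. Evaluate it for $s\in\{0,\dots,r\}$ and for $r+1$ integers $t$ large enough to make all coefficients positive. Interpolation gives its value at $(\mathrm i,0)$, which is $\langle f_n,P\rangle$.

Next, $\langle f_n,P(\nu z)\rangle$ is a polynomial in $\nu$ whose degree is at most the size of $P$. Interpolate it and add its coefficients of degree at most $T$. The result is $\langle F,P\rangle$.

Since $f$ is tractable and $nTB\le2^\ell$, an evaluation circuit of size $2^{\ell^2}$ becomes a randomized Boolean circuit of size at most $2^{\ell^{b}}$, for a constant $b$ that depends only on $f$.

There are $2^{O(m\log m)}$ sparse formulas on $m$ variables. After $O(m\log m)$ independent repetitions, some fixed choice of random bits is correct for all of them. For $m=\ell^c$, this gives a deterministic circuit of size $O(m\log m)\,2^{\ell^b}$. If $c\delta>b+1$ and $L_0$ is large, this contradicts Hypothesis 1. ∎

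## Appendix C. Proof of Lemma 3

We use the following terms here and in Appendix D. In a sparse formula, a *conflict* is a pair of occurrences of one variable with opposite signs. A formula on $m$ variables has at most $2m$ conflicts, and each occurrence belongs to at most two. A *selection* chooses one occurrence from each clause. The formula is satisfiable exactly when some selection contains no conflict.

The $u_j$ have no constant term, so every $x\in S$ has $|x|\le T$. Let $x^*\in S$ have maximum norm. Every other $x\in S$ satisfies
$$2\,x^*\!\cdot x<\|x^*\|^2+\|x\|^2\le2\|x^*\|^2 .$$
For any polynomial $Q=\sum_xQ_xt^x$ in $r$ variables,
$$\bigl\langle F,\,G\cdot Q(\nu^{x^*_1}u_1,\dots,\nu^{x^*_r}u_r)\bigr\rangle=\sum_{x\in S}Q_x\,\nu^{x^*\cdot x}\,\langle F,Gu^x\rangle .\tag{4}$$
This is a polynomial in $\nu$ of degree at most $T^2$. Its coefficient of $\nu^{\|x^*\|^2}$ is $Q_{x^*}\langle F,Gu^{x^*}\rangle$, which is non-zero exactly when $Q_{x^*}\ne0$.

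Suppose that $x^*$ is non-zero on a set $E$ of $2\ell^c$ coordinates, and let $1_E$ be the indicator vector of $E$. Given a sparse formula on $\ell^c$ variables, label its conflicts by distinct elements of $E$. Write $j\ni v$ if the occurrence $v$ belongs to the conflict labeled $j$. Put
$$Q=t^{\,x^*-1_E}\ \prod_{j\in E}(1+t_j)\ \prod_{\text{clauses }\kappa}\ \sum_{v\in\kappa}\ \prod_{j\ni v}t_j .$$
In the last product, a selection contributes a multilinear monomial exactly when it contains no conflict. Such a monomial is completed to $\prod_{j\in E}t_j$ in exactly one way by the middle product. Hence $Q_{x^*}$ counts the selections without conflicts.

Write $t^{x^*-1_E}$ as a product of at most $T$ variables. Every factor of $Q$ then has at most three terms, each of degree at most two. For each $\nu\in\{0,\dots,T^2\}$, the left side of (4) is therefore the value of a product form of size $2^{O(\ell)}$.

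An evaluation circuit of size $2^{O(\ell)}$, with $G$, the $u_j$, and $x^*$ built in, can interpolate (4) and decide the formula. This contradicts Lemma 2. ∎

## Appendix D. Proof of Lemma 4

Suppose that no product $W_1\cdots W_R$ lies in $I$. Since $I$ is an ideal, no divisor of such a product lies in $I$ either.

Given a sparse formula on $\ell^c$ variables, label its conflicts by distinct elements of $\{1,\dots,R\}$. For the conflict $j=\{v,v'\}$, put $W_{j,v}=U_j$ and $W_{j,v'}=V_j$. With new indeterminates $w_v$ and $w_{i,a}$, define
$$P_w=\Bigl(\prod_{\text{clauses }\kappa}\ \sum_{v\in\kappa}w_v\prod_{j\ni v}W_{j,v}\Bigr)\ \prod_{i=1}^n\ \sum_{a=0}^Tw_{i,a}z_i^a .$$

Regard $\langle F,P_w\rangle$ as a polynomial in $w$. Its possible monomials correspond bijectively to pairs consisting of a selection and a vector $y\in\{0,\dots,T\}^n$. The coefficient for such a pair is $\langle F,Wz^y\rangle$, where $W$ is the product of the $W_{j,v}$ over the selected $v$ and all $j\ni v$.

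If the selection contains a conflict $j$, then $U_jV_j$ divides $W$, and the coefficient vanishes for every $y$. Otherwise $W$ divides some $W_1\cdots W_R$. Then $W\notin I$, and the coefficient is non-zero for some $y$. Thus $\langle F,P_w\rangle$ is a non-zero polynomial exactly when the formula is satisfiable.

Its degree is at most $3\ell^c+n$. By the Schwartz–Zippel lemma, evaluation at random integers of $O(\ell)$ bits detects a non-zero polynomial with probability at least $1/2$. For such integers, $P_w$ is a product form of size $2^{O(\ell)}$. This contradicts Lemma 2. ∎

## Appendix E. Proof of Lemma 5

Let $\Omega$ be a maximal set of active frequencies whose pairwise distances exceed $\eta$. Every active frequency is within $\eta$ of $\Omega$. Suppose that $|\Omega|>2^{\sigma/4}$. We construct an evaluation circuit of size $2^{O(L)}$ for sparse formulas on $m$ variables, contrary to Lemma 2. The idea of encoding satisfiability in the values of a polynomial on the unit circle appears in Plaisted (1984).

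**1) Active frequencies realize all assignments.** Divide the circle into $1/\eta$ half-open arcs of length $\eta$, rotated uniformly at random. Call a point of $\Omega$ *safe* if all its coordinates are at distance at least $\eta'$ from the endpoints of the arcs. A point fails to be safe with probability at most $2\sigma\eta'/\eta=1/2$. Fix a rotation for which at least half of $\Omega$ is safe.

Label each safe point by the $\sigma$ arcs that contain its coordinates. Distinct safe points receive distinct labels.

We use Natarajan's lemma (Natarajan, 1989; Shalev-Shwartz and Ben-David, 2014, Lemma 29.4) in the following form. If a set of words of length $\sigma$ over $g$ letters has more than $(\sigma g^2)^m$ elements, then there are $m$ positions, and two distinct letters for each position, such that all $2^m$ combinations of these letters occur.

Since $\sigma=m^2$ and $m$ is large, $2^{\sigma/4-1}>(\sigma/\eta^2)^m$. We obtain coordinates $i_1,\dots,i_m\in J$ and arcs $E_1,\dots,E_m$ with the following property. For every $b\in\{0,1\}^m$ there is a safe active frequency $\omega$ such that $\omega_{i_j}\in E_j$ exactly when $b_j=1$.

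**2) Polynomials for the variables.** For each $j$ there is a trigonometric polynomial $s_j$ of degree at most $d$ with these properties:

- Its values lie in $[0,1]$.
- Its coefficients lie in $\mathbb Q(\mathrm i)$ and have $O(\log L)$ bits.
- It is within $1/(6m)$ of the indicator of $E_j$ at all points at distance at least $\eta'/2$ from the endpoints of $E_j$.

To construct it, convolve the indicator with the Fejér kernel of degree $d$. The mass of this kernel outside $[-\eta'/2,\eta'/2]$ is at most $1/(d\eta')=1/(24m)$. Call this number $\epsilon$. Round the coefficients, keeping the function real and changing its values by at most $\epsilon$. Then apply $s\mapsto(s+\epsilon)/(1+2\epsilon)$. The values now lie in $[0,1]$, and the error is at most $3\epsilon$.

**3) A polynomial for the formula.** Give the $j$-th Boolean variable the value $s_j(t_{i_j})$, and give its negation the value $1-s_j(t_{i_j})$. A sparse formula has at most $3m$ clauses. Define
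$$\Phi(t)=\frac1{3m}\sum_{\text{clauses }\kappa}\ \prod_{v\in\kappa}\bigl(1-\text{value of }v\bigr)\in[0,1].$$
The sum is the expected number of violated clauses when the variables are set independently with these probabilities.

If the formula is unsatisfiable, then $\Phi\ge1/(3m)$ everywhere. If it is satisfiable, let $\omega$ be the frequency that Part 1 gives for a satisfying assignment. Since $\omega$ is safe, $\Phi\le1/(6m)$ within distance $\eta'/2$ of $\omega$.

Amplify this gap by putting
$$P=\sum_{0\le a\le N/(4m)}\binom Na\Phi^a(1-\Phi)^{N-a}.$$
Then $0\le P\le1$, and the exponents of $P$ lie in $[-Nd,Nd]$. Hoeffding's inequality gives $\|P\|_\infty\le\varepsilon_N$ in the unsatisfiable case. In the satisfiable case it gives $1-P\le\varepsilon_N$ within distance $\eta'/2$ of $\omega$.

**4) The statistic detects the gap.** Let $P'=z_J^{D-q}P$, which is an ordinary polynomial. If the formula is unsatisfiable, (2) gives
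$$|\langle F,z^yP'\rangle|\le2^{\sigma^2}\varepsilon_N\quad\text{for every }y\in\mathbb N_0^n.\tag{5}$$

If it is satisfiable, (1) and (3) give $\|(1-P)K_\omega\|_\infty\le\tau2^{-p}$. Choose $y_0\in Y$ with $|\Lambda_{y_0}(K_\omega)|\ge\tau$. By (2),
$$|\Lambda_{y_0}(PK_\omega)|\ge\tau-\tau2^{\sigma^2-p}\ge\tau/2 .$$
We have $\Lambda_{y_0}(PK_\omega)=\langle F,z^{y_0}(z_J^qK_\omega)P'\rangle$. Here $z_J^qK_\omega$ is a polynomial in the variables of $J$ whose coefficients have total modulus $1$. Therefore
$$|\langle F,z^yP'\rangle|\ge\tau/2\quad\text{for some }y\in Y.\tag{6}$$
This $y$ has $|y|\le T$ and at most $k'$ non-zero coordinates.

**5) Examining all $y$ at once.** Let
$$G_w=\prod_{j=1}^{k'}\ \sum_{i=1}^n\sum_{a=0}^Tw_{j,i,a}\,z_i^a,\qquad v(w)=\langle F,G_wP'\rangle,$$
where the $w_{j,i,a}$ are independent and uniform in $\{1,\dots,2k'\}$. The function $v$ is linear in each of the $k'$ groups of variables, and each of its coefficients has the form $\langle F,z^yP'\rangle$.

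In the unsatisfiable case, (5) and (1) give
$$|v(w)|\le\bigl(2k'n(T+1)\bigr)^{k'}2^{\sigma^2}\varepsilon_N\le\tau\,2^{-k'}2^{\sigma^2-p}<\tau\,2^{-k'-1}.$$

In the satisfiable case, some coefficient has modulus at least $\tau/2$ by (6). Substitute the groups of variables one at a time. Suppose that a coefficient has modulus at least $\gamma$ before a substitution. After the other variables of the group are fixed, the corresponding new coefficient is an affine function of one remaining integer, with slope of modulus at least $\gamma$. Its modulus is below $\gamma/2$ for at most one of the $2k'$ choices. Hence $|v(w)|\ge\tau2^{-k'-1}$ with probability at least $1/2$.

Finally, distribute the monomial $z_J^{D-q}$ among the factors $\Phi$ and $1-\Phi$. This writes $G_wP'$ as a sum of at most $N+1$ product forms of size $2^{O(L)}$. They can be computed from the formula once the $i_j$ and $s_j$ are built in. Sampling $w$ from random bits can be done with statistical error below $1/6$. Comparing $|v(w)|$ with $\tau2^{-k'-1}$ gives the required evaluation circuit. ∎

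## Appendix F. Proof of Lemma 6

Identify each point of $\Omega$ with the corresponding vector $\zeta$ of complex numbers of modulus one. A multilinear polynomial has the expansion
$$C(z)=\sum_{S\subseteq J}\partial_SC(\zeta)\prod_{i\in S}(z_i-\zeta_i).$$
If its coefficients have modulus at most $1$, then $|\partial_SC(\zeta)|\le2^\sigma$.

Call $S$ *small* if $|S|\le\sigma/10$. The binary entropy of $1/10$ is below $1/2$, so there are at most $2^{\sigma/2}$ small sets.

There are $2^{2^\sigma}$ multilinear polynomials with coefficients in $\{0,1\}$. For each, record the real and imaginary parts of $\partial_SC(\zeta)$ for all small $S$ and all $\zeta\in\Omega$, rounded down to multiples of $2^{-\sigma}$. The number of possible records is at most
$$\bigl(2^{2\sigma+2}\bigr)^{2\cdot2^{3\sigma/4}}<2^{2^\sigma},$$
because $\sigma$ is large. Two polynomials therefore have the same record. Their difference $C$ is non-zero and has coefficients in $\{-1,0,1\}$. It satisfies $|\partial_SC(\zeta)|\le2^{1-\sigma}$ for all small $S$ and all $\zeta\in\Omega$.

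Within distance $2\eta$ of $\zeta$, we have $|z_i-\zeta_i|\le4\pi\eta<2^{-30}$. The small sets contribute at most $2^{\sigma/2}2^{1-\sigma}$ to the expansion. The other sets contribute at most $2^\sigma\cdot2^\sigma\cdot2^{-3\sigma}$. The total is at most $1/2$. ∎

## Appendix G. Proof of Lemma 7

Take $\Omega$ from Lemma 5 and $C$ from Lemma 6. Fix $y\in Y$. We claim that
$$|\Lambda_y(C^pK_\omega)|\le2^{\sigma^2-p}\quad\text{for every }\omega\in\mathbb T^J.\tag{7}$$

Suppose first that $\omega$ is not active. For every monomial $z^x$ of $C^p$, we have $y+x\in Y$ and $\Lambda_y(z^xK_\omega)=\Lambda_{y+x}(K_\omega)$. Hence
$$|\Lambda_y(C^pK_\omega)|\le\|C\|_1^p\,\tau\le2^{\sigma p}\tau=2^{-p}.$$

Suppose next that $\omega$ is active. Points within $\eta'/2$ of $\omega$ are within $2\eta$ of $\Omega$, so $|C^pK_\omega|\le2^{-p}$ there. At all other points, (3) gives $|C^pK_\omega|\le2^{\sigma p}\tau2^{-p}\le2^{-p}$. Now (2) proves (7).

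The average of $K_\omega$ over $\omega\in\mathbb T^J$ is the constant polynomial
$$\kappa=\Bigl(4^{-q}\tbinom{2q}{q}\Bigr)^{\sigma}\ge(2q+1)^{-\sigma}\ge2^{-\sigma^2}.$$
Averaging (7) over $\omega$ therefore gives
$$|\Lambda_y(C^p)|\le\kappa^{-1}2^{\sigma^2-p}\le2^{2\sigma^2-p}<1 .$$
Both $F$ and $C$ are integral, so $\Lambda_y(C^p)$ is an integer and must be zero. Thus, with $G=z_J^DC^p$,
$$\langle F,Gz^y\rangle=0\quad\text{for every }y\in Y.\tag{8}$$

The product form $G$ and the variables $z_1,\dots,z_n$ have total size at most $2^{2\sigma}$. If $G\notin I$, then Lemma 3, with $\ell=2\sigma$ and $u_i=z_i$, gives a vector $y$ with fewer than $k$ non-zero coordinates and $\langle F,Gz^y\rangle\ne0$. This contradicts (8).

Hence $G\in I$. Since $p\le D$, the polynomial $G$ divides $(z_JC)^D$. The lemma holds with $C_J=C$. ∎
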